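# Critical cycles at infinity and one-hidden-layer realization of polyhedral dichotomies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenyon and Paugam-Moisy characterized the polyhedral dichotomies of the plane that one hidden layer of threshold units can realize *locally*. They conjectured that four configurations are the only obstructions to *global* realization. We determine the complete list of global obstructions and settle the conjecture. It holds when no three essential lines are parallel, and for at most seven lines. It fails for eight lines, and it becomes true in general once critical cycles may pass through infinity. We also extend the local theorem to $\mathbb R^3$, where the XOR-bow-tie is replaced by a pair of closed chains of regions. Such obstructions have linear size, whereas in $\mathbb R^4$ no subexponential size suffices.

## 1. Introduction

Two hidden layers of threshold units can compute every polyhedral dichotomy, and it is an old question when one layer is enough. Several configurations that force a second layer were found in the 1990s [1,2,4,12]. Converse results are scarcer. Gibson [3] treated compact planar domains under a general position assumption. Brightwell, Kenyon and Paugam-Moisy [1,6] proved that the XOR-bow-tie and the XOR-at-infinity are the only obstructions near a point of $\mathbb R^2\cup\{\infty\}$. It is conjectured in [6] that these two, together with the XOR-situation and the critical cycle, are the only obstructions in the whole plane.

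We strengthen the local theorem of [6] in two directions. Theorem 11 characterizes global realizability in the plane by forbidden configurations, with no hypothesis on the lines, and Theorem 13 settles the conjecture. Theorem 15 characterizes local realizability in $\mathbb R^3$, and Theorem 16 shows how the size of local obstructions changes with the dimension.

We name the classes $+1$ and $-1$. A *polyhedral dichotomy* is a function $f:\mathbb R^d\to\{\pm1\}$ that is constant on the open cells of a finite arrangement of hyperplanes. Null sets are ignored. A hyperplane is *essential* if $f$ changes class across some $(d-1)$-dimensional piece of it, and the *regions* of $f$ are the cells cut out by the essential hyperplanes. In the plane, an *essential point* is an intersection of essential lines.

A *sum* is a function
$$g=c+\sum_{i=1}^N w_i\operatorname{sgn}\ell_i,$$
where the $\ell_i$ are nonconstant affine functions. Their zero sets need not be essential. We call $f$ *realizable* on $V$ if $fg>0$ almost everywhere on $V$ for some sum $g$. This is exactly realizability by a one-hidden-layer network. We call $f$ *locally realizable* at $P$ if it is realizable on a neighborhood of $P$.

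## 2. Polyhedral dichotomies and odd functions

Both of our problems can be moved to the unit sphere $S\subset\mathbb R^3$. An *odd sum* is a function $\psi(u)=\sum_i w_i\operatorname{sgn}\langle n_i,u\rangle$, with unit vectors $n_i$.

*The global problem in $\mathbb R^2$.* Put
$$F(x,y,z)=\operatorname{sgn}(z)\,f(x/z,y/z).$$
This function is odd. The same transformation maps the sums on $\mathbb R^2$ onto the odd sums, the constant $c$ becoming $c\operatorname{sgn}z$. So $f$ is realizable iff $F\psi>0$ for some odd sum $\psi$. Let $\mathcal A$ consist of the great circles of the essential lines together with the equator $z=0$. Points of the equator are *at infinity*, and the others are *finite*.

*The local problem in $\mathbb R^3$.* Take $P$ as the origin. Near $P$ the class depends only on the direction, so we regard $f$ as a function on $S$. It is locally realizable iff $f\cdot(c+\psi)>0$ on $S$ for some constant $c$ and some odd sum $\psi$. Let $\mathcal A$ consist of the great circles of the essential planes through $P$.

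If $\mathcal A$ has at most one circle, $f$ is realizable and none of the obstructions below occurs. We therefore assume that it has at least two. Its *vertices* are the points where circles meet, and its *normals* are the two unit normals of each circle.

**Definition 1.** A *corner* is an orthonormal triple $\kappa=(p,v,n)$ in which $p$ is a vertex and $n$ is a normal of a circle through $p$. For a function $\varphi$ that is constant on the cells of some arrangement of great circles, $\varphi[\kappa]$ denotes its value in the direction $p+\varepsilon v+\varepsilon^2n$ for all small $\varepsilon>0$. The *mates* of $\kappa$ are the four corners $(\alpha p,-v,\beta n)$ with $\alpha,\beta=\pm1$.

Group the terms of an odd sum according to the first of $p,v,n$ that is not orthogonal to $n_i$. This gives
$$\psi[p,v,n]=t(p)+a(p,v)+w(n).\tag{1}$$
Here $t$ and $w$ are odd, while $a$ is even in $p$ and odd in $v$. The number $w(n)$ is the total weight of $\operatorname{sgn}\langle n,\cdot\rangle$ in $\psi$. For two mates the middle terms cancel:
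$$\psi[p,v,n]+\psi[\alpha p,-v,\beta n]=(1+\alpha)\,t(p)+(1+\beta)\,w(n).\tag{2}$$

**Example 2.** List $x,y,z$ by decreasing absolute value. If the list is a cyclic shift of $(x,y,z)$, let $F$ be the sign of its last entry. Otherwise let $F$ be minus the sign of its first entry. Then $F$ is odd and invariant under cyclic shifts of the coordinates. Its restriction to $z=1$ is the following dichotomy $f_8$.

| Condition | $f_8$ | Condition | $f_8$ |
|---|---|---|---|
| $\lvert x\rvert<\lvert y\rvert<1$ | $-1$ | $1<\lvert y\rvert<\lvert x\rvert$ | $+1$ |
| $\lvert y\rvert<\lvert x\rvert<1$ | $\operatorname{sgn}y$ | $1<\lvert x\rvert<\lvert y\rvert$ | $-\operatorname{sgn}y$ |
| $\lvert x\rvert<1<\lvert y\rvert$ | $\operatorname{sgn}x$ | $\lvert y\rvert<1<\lvert x\rvert$ | $-\operatorname{sgn}x$ |

Its eight essential lines are $x=0$, $x=\pm1$, $y=0$, $y=\pm1$ and $y=\pm x$. It will be our counterexample to the conjecture.

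## 3. Geometric obstructions

In this section $f$ is planar.

### 3.1. The XOR configurations

**Definition 3** (after [6]). The dichotomy $f$ has a *XOR-situation* if some essential line, crossed in a fixed direction, leads from class $-1$ to class $+1$ at one place and from $+1$ to $-1$ at another.

Consider four distinct regions, $B_1,B_2$ of class $-1$ and $W_1,W_2$ of class $+1$. Suppose that each essential line either separates both $B_1$ from $B_2$ and $W_1$ from $W_2$, or has all four on one side. These regions form a *XOR-bow-tie* if their closures share a point, and a *XOR-at-infinity* if they are all unbounded.

In [6] the lines of the second kind are those hidden by a mask. We have made explicit that all four regions agree on them, which is what makes the four inequalities contradictory. Without this convention the realizable dichotomy $\operatorname{sgn}(\operatorname{sgn}x+\operatorname{sgn}(x-1)+\operatorname{sgn}y)$ would have a XOR-at-infinity, at the two ends of $y=0$.

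Each of the three configurations prevents realizability [6, Theorem 8]. On the sphere they correspond to failures of two conditions.

* **(X1)** Each circle $H$ has a normal $n_H$ such that $F[p,v,n_H]\ge F[p,v,-n_H]$ at all corners on $H$.
* **(X2)** Each vertex $p$ has a sign $\sigma(p)$ such that, whenever $F[p,v,n]=F[p,-v,-n]$, this common value is $\sigma(p)$.

Since $F$ is odd, $\sigma$ can be chosen odd.

**Lemma 4.**

(a) *There is no XOR-situation iff (X1) holds for all circles other than the equator.*

(b) *There is no XOR-bow-tie iff (X2) holds at all finite vertices.*

(c) *If there is no XOR-at-infinity, then (X1) holds for the equator and (X2) holds at infinity.*

*Proof.* Part (a) restates the definition.

A failure of (X2) at a finite point $P$ gives two opposite sectors in each class, hence a XOR-bow-tie. Conversely, take a XOR-bow-tie at $P$. Its four sectors cannot lie on one side of an essential line through $P$: the sectors on that side are linearly ordered, so a pair of them is determined by the set of lines separating it. Hence every essential line through $P$ separates both pairs, and both pairs are opposite. This proves (b).

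For (c), let $u$ be a direction parallel to no essential line, and let $f(\infty u)$ be the class far out in that direction. The jump of $F$ across the equator at $u$ is $f(\infty u)+f(-\infty u)$. If the jumps take both signs, we obtain two unbounded regions in each class, and every essential line separates both pairs. This is a XOR-at-infinity.

Next let $p$ be a vertex at infinity. Two opposite sectors at $p$ correspond to the two ends of a nonessential line with direction $p$. The values of $F$ on them are the class of the forward end and minus the class of the backward end. A failure of (X2) thus gives parallel lines $L,L'$ whose ends have classes $(+1,-1)$ and $(-1,+1)$. An essential line that crosses $L$ and $L'$, or runs between them, separates both pairs of ends of equal class. Every other essential line has the four ends on one side. This is again a XOR-at-infinity. □

### 3.2. Critical cycles, affine and projective

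**Definition 5** (after [1,6]). Let $P$ be an essential point on an essential line $H$. A *critical pair* for $(P,H)$ consists of two regions of the same class that border, from the same side, the two edges of $H$ at $P$. Form a graph whose nodes are the critical pairs, each taken with its $(P,H)$.

* A *red* edge joins pairs of different classes with the same point and different lines.
* A *green* edge joins pairs with the same line and different points that differ either in class or in side, but not in both.

A *critical cycle* is a cycle whose colors alternate.

We shall use a description that treats all circles and vertices alike, including those at infinity.

**Definition 6.** Let $p$ be a vertex on a circle $H$ with normal $n$, and consider the four corners $(p,\pm v,\pm n)$. The circle is *buried* at $p$ if $F$ has the same value at all four. It is *exposed* at $p$ if $F=+1$ at the two corners on one side of $H$ and $F=-1$ at the other two.

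Write $H\prec H'$ if $H$ is buried and $H'$ is exposed at their intersection. A *projective critical cycle* is a sequence of distinct circles of $\mathcal A$ with
$$H_1\prec H_2\prec\dots\prec H_m\prec H_1.$$

These notions are the same at $p$ and at $-p$. We call the antipodal pairs $P_i=H_i\cap H_{i+1}$ the *points* of the cycle.

**Lemma 7.**

(a) *If $H\prec H'$, then at least four circles pass through $H\cap H'$.*

(b) *If there is a projective critical cycle, then $\mathcal A$ has at least nine circles.*

(c) *If all points of some projective critical cycle are finite, then $f$ has a critical cycle.*

*Proof.* (a) Let $s$ be the value in which $H$ is buried. Make a small half-turn around the vertex, on the side of $H'$ whose two corners have value $-s$. It starts and ends with value $-s$, and it crosses $H$ with value $s$. So it crosses one further circle before $H$ and another after $H$.

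(b) We have $P_{i-1}\ne P_i$, because $H_i$ is exposed at the first point and buried at the second. In particular $m\ge3$. Also $P_1\ne P_3$, since otherwise $H_2$ and $H_3$ would share two antipodal pairs. Each of $P_1,P_2,P_3$ lies on at least four circles, and any two of them share at most one. This gives at least $12-3=9$ circles.

(c) Let $s_i$ be the class in which $H_i$ is buried at $P_i$. Let $n_i$ be the side of $H_i$ that carries class $+1$ at $P_{i-1}$. At $P_i$ take two critical pairs: $U_i$ for $H_i$, on side $-s_in_i$, and $E_i$ for $H_{i+1}$, on side $-s_in_{i+1}$. Their classes are $s_i$ and $-s_i$, so $U_iE_i$ is red. The product of class and side is $n_i$ for $E_{i-1}$ and $-n_i$ for $U_i$, so $E_{i-1}U_i$ is green. □

## 4. Other points of view

### 4.1. Inequalities and summability

Once the hidden units are fixed, realizability is the solvability of a finite linear system. Its obstructions are the summability relations of threshold logic [9]. The local theorem of [6] comes from applying Farkas' lemma to the system of the essential lines. That method cannot decide the global problem, because additional units may turn an unsolvable system into a solvable one [2]. For unrestricted dimension, Mayoraz [7] showed that recognizing realizable regions is NP-hard.

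The next definition measures the size of an obstruction that survives every choice of hidden units.

**Definition 8.** Let $\mathcal B$ be a finite set of hyperplanes containing the essential ones. A *$k$-cycle relative to $\mathcal B$* is a list of $2k\ge2$ points $u_i$ off these hyperplanes, repetitions allowed, such that $\sum_i f(u_i)g(u_i)=0$ for every sum $g$ built on $\mathcal B$. The *order* of $f$ at $P$ is the least $k$ such that, for every $\mathcal B$, every neighborhood of $P$ contains a $j$-cycle with $j\le k$. It is $\infty$ if there is no such $k$.

Taking $g=1$ shows that a $k$-cycle has $k$ points in each class. By [6, Theorem 15], a planar dichotomy that is not locally realizable at $P$ has a XOR-bow-tie there, and hence has order $2$.

### 4.2. Approximation

Gibson [3] derived exact realizations from uniform approximation of continuous functions. As formulated in [6], his theorem says that a dichotomy on a compact planar domain is realizable if it has no XOR-situation and no three concurrent essential lines. Hassell Sweatman, Gibson and Mulgrew [5] pursued this approach in higher dimensions, where further inconsistencies appear (see the account in [6]).

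We borrow Gibson's idea and apply it twice: first on the circle of directions around each vertex, then on the sphere. Part (b) of the next lemma is classical and goes back to Funk's work on the hemispherical transform; see [10].

**Lemma 9.** *Let $\Sigma$ be the unit circle or the sphere $S$.*

(a) *Let $\rho$ be a bounded function on a dense subset of $\Sigma$, and put $\bar\rho(u)=\limsup_{u'\to u}\rho(u')$, with $u'=u$ allowed. Suppose that $\bar\rho(u)+\bar\rho(-u)<0$ for all $u$. Then $\gamma\ge\rho+\delta$ for some continuous odd $\gamma$ and some $\delta>0$.*

(b) *Every continuous odd function on $\Sigma$ is, off a null set, a uniform limit of odd sums.*

*Proof.* (a) The function $\bar\rho$ is upper semicontinuous. So each point has a neighborhood on which some constant lies strictly between $\bar\rho(u)$ and $-\bar\rho(-u)$. A partition of unity gives a continuous $\gamma_0$ strictly between these bounds everywhere. Its odd part $\gamma$ still exceeds $\bar\rho$. The lower semicontinuous function $\gamma-\bar\rho$ has a positive minimum.

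(b) On the circle every odd step function is an odd sum: after matching its jumps, the difference is constant and odd, hence zero.

On $S$ it suffices to treat a spherical harmonic $Y$ of odd degree $k$, since these span a dense subspace of the continuous odd functions. With $L_k$ the Legendre polynomials, the Funk–Hecke formula gives
$$\int_S\operatorname{sgn}\langle n,u\rangle\,Y(n)\,dn=4\pi\,\frac{L_{k-1}(0)-L_{k+1}(0)}{2k+1}\,Y(u).$$
The coefficient is nonzero, because $L_{k-1}(0)$ and $L_{k+1}(0)$ are nonzero and of opposite signs. Riemann sums for the integral are odd sums. They converge uniformly in $u$, since cells of diameter at most $\varepsilon$ that meet the circle $u^\perp$ have total area $O(\varepsilon)$. □

**Proposition 10.** *Let $\lambda$ assign a value in $\mathbb R\cup\{-\infty\}$ to each cell of $\mathcal A$. There is an odd sum $\psi>\lambda$ iff there are odd functions $t$ on the vertices and $w$ on the normals such that, for all corners and all $\alpha,\beta=\pm1$,*
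$$(1+\alpha)\,t(p)+(1+\beta)\,w(n)>\lambda[p,v,n]+\lambda[\alpha p,-v,\beta n].\tag{3}$$

*Proof.* Necessity follows from (2). We prove sufficiency in three steps.

*Step 1: the circles.* Replacing $-\infty$ by a very negative number preserves (3), so assume that $\lambda$ is finite. Let $\psi_0=\sum w(n)\operatorname{sgn}\langle n,\cdot\rangle$, with one normal for each circle of $\mathcal A$. Subtract $\psi_0$ from $\lambda$, and subtract identity (2) for $\psi_0$ from (3). This reduces the problem to the case $w=0$.

*Step 2: the vertices.* Fix a pair of vertices $\pm p$. For a unit vector $v\perp p$ lying on no circle of $\mathcal A$ through $p$, put
$$\mu(v)=\max_{\alpha=\pm1}\big(\lambda(\alpha p+\varepsilon v)-t(\alpha p)\big)\qquad(\varepsilon>0\text{ small}).$$
This is a step function on the circle $S\cap p^\perp$. If $v$ lies on a circle of $\mathcal A$ through $p$ with normal $n$, then
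$$\bar\mu(v)=\max_{\alpha,\beta}\big(\lambda[\alpha p,v,\beta n]-t(\alpha p)\big).$$
Every corner in this maximum is a mate of every corner in the maximum for $-v$. So (3) gives $\bar\mu(v)+\bar\mu(-v)<0$. For any other $v$, moving $v$ to an end of its arc cannot decrease this sum, so the inequality holds everywhere.

Lemma 9(a) gives a continuous odd $\gamma_p\ge\mu+\delta_p$ with $\delta_p>0$. Let $\pi$ be the orthogonal projection onto $p^\perp$, and put $\Gamma_p(u)=\gamma_p(\pi u/|\pi u|)$. This function is odd, bounded, and continuous off $\pm p$. By Lemma 9(b) for the circle, it is a uniform limit of odd sums. Near $\alpha p$ it satisfies
$$\lambda-\Gamma_p\le t(\alpha p)-\delta_p.$$

*Step 3: the sphere.* Let $\Gamma$ be the sum of the $\Gamma_p$, one for each antipodal pair, and put $\rho=\lambda-\Gamma$. We check that $\bar\rho(u)+\bar\rho(-u)<0$ for every $u$. A term $\Gamma_p$ that is continuous at $\pm u$ contributes zero to this expression, because it is odd.

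At a vertex $p$, the expression is therefore at most $-2\delta_p$. Elsewhere it equals $\bar\lambda(u)+\bar\lambda(-u)$. If $u$ lies on the edge that leaves $p$ in direction $v$ and has normal $n$, this is the largest of the numbers $\lambda[p,v,\pm n]+\lambda[-p,-v,\pm n]$. These are negative by (3). If $u$ lies inside a cell, moving it to an edge of that cell cannot decrease $\bar\lambda(u)+\bar\lambda(-u)$.

Lemma 9(a) now gives a continuous odd $\gamma$ with $\Gamma+\gamma\ge\lambda+\delta$. By Lemma 9(b), some odd sum is within $\delta/2$ of $\Gamma+\gamma$ almost everywhere. □

## 5. Converse results in $\mathbb R^2$ and $\mathbb R^3$

### 5.1. Global realization and projective critical cycles

**Theorem 11.** *A polyhedral dichotomy is realizable on $\mathbb R^2$ iff it has no XOR-situation, no XOR-bow-tie, no XOR-at-infinity and no projective critical cycle.*

*Proof.* Put $\lambda=0$ where $F=1$ and $\lambda=-\infty$ where $F=-1$. By oddness, $\psi>\lambda$ is equivalent to $F\psi>0$. Condition (3) is void for $\alpha=\beta=-1$, and its other three cases read
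$$\begin{aligned}
F[p,v,n]=1,\ F[p,v,-n]=-1&\ \Longrightarrow\ w(n)>0,&&\text{(4a)}\\
F[p,v,n]=F[p,-v,-n]=1&\ \Longrightarrow\ t(p)>0,&&\text{(4b)}\\
F[p,v,n]=F[p,-v,n]=1&\ \Longrightarrow\ t(p)+w(n)>0.&&\text{(4c)}
\end{aligned}$$
By Proposition 10, $f$ is realizable iff (4) has an odd solution $t,w$.

Suppose that $f$ is realizable. The XOR configurations are excluded by [6, Theorem 8]. If a circle with normal $n$ is buried at $p$, apply (4c) to both of its sides, at whichever of $\pm p$ carries the value $+1$. This gives $|w(n)|<|t(p)|$. If it is exposed at $p$, apply (4c) to its positive side, at both $p$ and $-p$. This gives $|t(p)|<|w(n)|$. Hence $|w|$ increases strictly along $\prec$, and there is no projective critical cycle.

Conversely, suppose that the four configurations are absent. By Lemma 4, (X1) and (X2) hold. As $\prec$ is acyclic, we can give each circle a positive integer $r(H)$ so that $H\prec H'$ implies $r(H)<r(H')$. Define
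$$w(\pm n_H)=\pm r(H),\qquad t(p)=\sigma(p)\Big(\tfrac12+\max\{r(H):H\text{ buried at }p\}\Big),$$
where an empty maximum is $0$. These functions are odd. Conditions (4a) and (4b) follow from (X1) and (X2).

For (4c), let $H$ be the circle with normal $n$, and examine the two values $F[p,\pm v,-n]$.

* If both are $+1$, then $H$ is buried and $\sigma(p)=1$. So $t(p)>r(H)=|w(n)|$.
* If both are $-1$, then $H$ is exposed and $n=n_H$. Every circle buried at $p$ precedes $H$, so $w(n)=r(H)>|t(p)|$.
* If they differ, then $n=n_H$ by (X1) and $\sigma(p)=1$ by (X2). So $t(p)$ and $w(n)$ are both positive.

In each case $t(p)+w(n)>0$. □

The sufficiency proof used only (X1), (X2) and acyclicity. It therefore applies equally if $\mathcal A$ contains additional nonessential circles. We use this to identify exactly what the three finite configurations characterize, with no general position assumption.

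**Corollary 12.** *A planar polyhedral dichotomy is realizable on every bounded set iff it has no XOR-situation, no XOR-bow-tie and no critical cycle. These conditions are also equivalent to the absence of XOR-situations, XOR-bow-ties, and projective critical cycles with all points finite.*

*Proof.* A sum that realizes $f$ on a large disc satisfies (4) at all finite vertices, by (2). Then (4a) excludes a XOR-situation, whose two edges necessarily have finite endpoints, and (4b) excludes a XOR-bow-tie. A critical pair of class $s$, at $p$ and on side $n$, gives $s\,t(p)+s\,w(n)>0$. When these inequalities are added along a critical cycle, red edges cancel the terms in $t$ and green edges cancel the terms in $w$. So there is no critical cycle. By Lemma 7(c), this in turn excludes projective critical cycles with all points finite.

Now assume the last set of conditions. Choose an open triangle $K$ containing the given bounded set and all essential points, with no essential line through an extreme point of $\overline K$. Replace $f$ by $-1$ outside $K$, and add the three side lines to $\mathcal A$.

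Condition (X1) holds: the old lines acquire no new jumps, class $+1$ lies on one side of each new line, and $F=-\operatorname{sgn}z$ near the equator. Condition (X2) holds inside $K$ by assumption. At the other finite points no two opposite sectors have class $+1$, and at infinity opposite sectors have opposite values. So (X2) holds everywhere.

No relation $\prec$ arises on $\partial K$, by Lemma 7(a), since at most two lines meet there. At finite points outside $\overline K$ no circle is exposed, and at infinity none is buried. Thus $\prec$ is acyclic, and the modified dichotomy is realizable. □

### 5.2. The conjecture of Kenyon and Paugam-Moisy

**Theorem 13.**

(a) *Let $f$ be a planar polyhedral dichotomy with no XOR-situation, XOR-bow-tie, XOR-at-infinity or critical cycle. Then $f$ is realizable if no three essential lines are parallel, or if one class is bounded, or if there are at most seven essential lines.*

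(b) *The dichotomy $f_8$ has none of these four configurations. It is realizable on every bounded set and also outside $[-1,1]^2$. It is not realizable on $\mathbb R^2$.*

As $f_8$ has eight essential lines, no four of them parallel, both numerical thresholds in (a) are sharp.

*Proof.* (a) Suppose that $f$ is not realizable. By Theorem 11 it has a projective critical cycle, and by Lemma 7(c) some point of this cycle is at infinity. By Lemma 7(a), that point lies on three circles besides the equator, so three essential lines are parallel. By Lemma 7(b) there are at least eight essential lines. Finally, if one class were bounded, then $F=\pm\operatorname{sgn}z$ near the equator, and no circle could be buried at infinity.

(b) Near $(0,0,1)$ we have $F=-1$ where $|x|<|y|$ and $F=\operatorname{sgn}y$ where $|y|<|x|$. So $x=0$ is buried there and $y=0$ is exposed. Cyclic symmetry gives
$$\{x=0\}\prec\{y=0\}\prec\{z=0\}\prec\{x=0\},$$
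and $f_8$ is not realizable.

*No XOR-situation.* By symmetry it suffices to check (X1) for $z=0$ and for $y=\theta x$, $\theta=\pm1$. Next to $z=0$, the function $F$ either equals $\operatorname{sgn}z$ or does not depend on $z$.

Cross $y=\theta x$ from $|y|>|x|$ to $|x|>|y|$. The value changes from $-\operatorname{sgn}z$ to $\operatorname{sgn}y$ if $|z|$ is largest, and from $-\operatorname{sgn}y$ to $\operatorname{sgn}z$ if $|z|$ is smallest. In both cases the jump is zero or has the sign of $y$. Near this circle $|x|-|y|=\operatorname{sgn}(y)(\theta x-y)$, so $F$ never decreases when $\theta x-y$ increases through $0$.

*No XOR-bow-tie.* At the origin, class $+1$ lies in the half-plane $y>0$. At $(\pm1,\pm1)$, opposite sectors correspond to reversed lists in Example 2, and so have opposite classes. The remaining essential points lie on only two lines, where a XOR-bow-tie would be a XOR-situation.

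*No critical cycle.* The origin is the only finite point on four lines. By Lemma 7(a), no projective critical cycle has all its points finite. By Corollary 12, $f_8$ is realizable on every bounded set and has no critical cycle.

*No XOR-at-infinity.* Consider
$$g=2\cdot\mathbf 1_{|y|>1}+6\operatorname{sgn}(x)\mathbf 1_{|x|<1}-\operatorname{sgn}(x)\mathbf 1_{|x|>|y|}-3\operatorname{sgn}(y)\mathbf 1_{|y|>|x|}.$$
This is a sum on the essential lines, because $2\operatorname{sgn}(a)\mathbf 1_{|a|>|b|}=\operatorname{sgn}(a+b)+\operatorname{sgn}(a-b)$. On the sets
$$|y|<1<|x|,\qquad 1<|y|<|x|,\qquad 1<|x|<|y|,\qquad |x|<1<|y|$$
it takes the respective values
$$-\operatorname{sgn}x,\qquad 2-\operatorname{sgn}x,\qquad 2-3\operatorname{sgn}y,\qquad 2-3\operatorname{sgn}y+6\operatorname{sgn}x.$$
So $g$ realizes $f_8$ outside $[-1,1]^2$. A XOR-at-infinity would give $g(B_1)+g(B_2)=g(W_1)+g(W_2)$, with a negative left side and a positive right side. □

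### 5.3. Local realization and chained bow-ties

Now let $f$ be a dichotomy of $\mathbb R^3$, viewed on the sphere of directions at $P$.

**Definition 14.** Two corners $\kappa_1,\kappa_2$, of classes $s_1,s_2$, form a *link* if they become mates when those of class $-1$ are reflected through $P$. That is,
$$s_1\kappa_1=(p,v,n),\qquad s_2\kappa_2=(\alpha p,-v,\beta n).$$
The *charge* of the link is $q=(s_1+s_2)/2$.

Form a directed graph with one node for each vertex, a separate node for each normal, and one further node $o=-o$. For a link as above, let $A=p$ if $\alpha=1$ and $A=o$ otherwise. Let $B=n$ if $\beta=1$ and $B=o$ otherwise. The link contributes the arcs $A\to-B$ and $B\to-A$, each of charge $q$.

A *chain* is a simple directed cycle, possibly a loop. Its charge is the total charge of its arcs. A *chained bow-tie* consists of two chains, possibly equal, one of charge $\ge0$ and one of charge $\le0$.

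The charge of a chain is half the excess of its class $+1$ corners over its class $-1$ corners. Two regions of class $s$ that are opposite at $P$ give a loop at $o$ of charge $s$. So two opposite pairs of different classes, as in the planar XOR-bow-tie, are the case where both chains are loops.

**Theorem 15.** *A polyhedral dichotomy on $\mathbb R^3$ is locally realizable at $P$ iff it has no chained bow-tie at $P$.*

*Proof.* Given $g=c+\psi$, let $\xi$ be the odd function on nodes that equals $t$ on vertices, $w$ on normals and $0$ at $o$. By (2), every link satisfies
$$s_1g[\kappa_1]+s_2g[\kappa_2]=2\big(qc+\xi(A)+\xi(B)\big).\tag{5}$$
For both arcs of the link, $\xi(A)+\xi(B)=\xi(\text{tail})-\xi(\text{head})$. So the sum of (5) along a chain of charge $Q$ is $2Qc$. If $g$ realizes $f$, then $Qc>0$ for every chain, and there is no chained bow-tie.

Conversely, if there is no chained bow-tie, we can choose $c=\pm1$ with $Qc>0$ for every chain. We use the standard shortest-path method for inequalities in two variables with unit coefficients (see [8,11]). Give each arc the length $qc-\eta$, with $\eta>0$ so small that every chain has positive length. Let $y(A)$ be the least length of a walk ending at $A$, the empty walk included. Then every link satisfies
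$$y(-B)<y(A)+qc,\qquad y(-A)<y(B)+qc.$$
So the odd function $\xi(A)=\frac12(y(A)-y(-A))$ satisfies $\xi(A)+\xi(B)>-qc$ for every link.

Put
$$\lambda(u)=\max\{-sc:\ s=\pm1,\ f(su)=s\},$$
an empty maximum being $-\infty$. Let $\kappa,\kappa'$ be mates at which $\lambda$ is finite, with maximizing signs $s_1,s_2$. Then $s_1\kappa$ and $s_2\kappa'$ form a link, and $\lambda[\kappa]+\lambda[\kappa']=-2qc$. Hence the restrictions of $\xi$ to vertices and normals solve (3).

Proposition 10 gives an odd sum $\psi>\lambda$. At almost every $u$ of class $s$ we have $s\psi(u)=\psi(su)>-sc$. Thus $c+\psi$ realizes $f$ near $P$. □

### 5.4. The size of local obstructions

In the plane, every local obstruction has order $2$. We show that chains of unbounded length cannot be avoided in $\mathbb R^3$, and that obstructions of comparable size do not suffice in $\mathbb R^4$.

**Theorem 16.**

(a) *If a dichotomy on $\mathbb R^3$ has $h$ essential planes through $P$ and is not locally realizable there, then its order at $P$ is at most $8h+4$.*

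(b) *For each $m\ge2$ there are dichotomies on $\mathbb R^3$ and on $\mathbb R^4$, each with $O(m)$ essential hyperplanes, that are not locally realizable at the origin and have order there at least $m$ and at least $2^m-1$, respectively.*

*Proof.* (a) No arc joins two vertex nodes, and there are $2h+1$ other nodes. So a chain has $l\le4h+2$ arcs. By (5), its $2l$ corners satisfy $\sum fg=2Qc$ for every $g=c+\psi$.

If some two opposite regions have the same class $s$, take a chain with $sQ\le0$, which exists by Theorem 15. Add $|Q|\le l$ copies of the loop given by these regions. Otherwise $f$ is odd. In that case, replacing a corner by its negative changes its class and leaves $f\psi$ unchanged, so in any chain we can arrange that half of the corners lie in each class.

Either way we obtain at most $4l$ corners on which $\sum fg=0$ for every sum $g$. Given $\mathcal B$, replace each corner by the point $P+\delta(p+\varepsilon v+\varepsilon^2n)$, with $\delta$ and $\varepsilon$ small. This gives a $j$-cycle with $j\le2l$.

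(b) Let $d\in\{2,3\}$ and $r=d-1$. We construct a nonrealizable dichotomy on $\mathbb R^d$, and then lift it to $\mathbb R^{d+1}$.

*Step 1: a gadget.* Put $X=\operatorname{sgn}(x)\mathbf 1_{|x|<|y|}$ and $Y=\operatorname{sgn}(y)\mathbf 1_{|y|<|x|}$. Define
$$G_{w,w'}=wY+w'X+\frac{w+w'}{d}\cdot\begin{cases}1&\text{if }d=2,\\ 1+\operatorname{sgn}z+\operatorname{sgn}x-X&\text{if }d=3.\end{cases}$$
This equals $w\operatorname{sgn}y+w'\operatorname{sgn}x$ plus a sum on the *private* hyperplanes, namely $x=\pm y$ and, for $d=3$, $z=0$.

Among the cones cut out by all these hyperplanes, $G_{1,r}$ vanishes exactly on those containing the points below, where $\varepsilon>0$ is small. We call them the *null cones* and give each a coefficient $\nu$.

| $d$ | Points | $\nu$ |
|---|---|---|
| 2 | $(\pm\varepsilon,-\varepsilon^2)$ | $1$ each |
| 2 | $(-\varepsilon^2,\pm\varepsilon)$ | $-1$ each |
| 3 | $(-\varepsilon^2,-\varepsilon^3,\varepsilon)$ | $2$ |
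| 3 | $(\varepsilon^2,-\varepsilon^3,-\varepsilon)$ | $1$ |
| 3 | $(-\varepsilon^2,\varepsilon^3,-\varepsilon)$ and $(-\varepsilon^3,\pm\varepsilon^2,\varepsilon)$ | $-1$ each |

Substitution shows that on each null cone
$$G_{w,w'}=\operatorname{sgn}(\nu)\,(w'-rw)/d.\tag{6}$$

Now let $g$ be *any* sum in which $\operatorname{sgn}y$ and $\operatorname{sgn}x$ have total weights $w$ and $w'$. For $d=2$, its values at the listed points have the form $c\pm a-w$ and $c\pm a'-w'$. For $d=3$, by (1), they have the form
$$c+t-a-w,\qquad c-t+a-w,\qquad c-t-a+w,\qquad c+t\pm a'-w'.$$
In both cases, summing over the listed points gives
$$\sum\nu\,g=2(w'-rw).\tag{7}$$

*Step 2: a ring of gadgets.* Choose points $P_0,\dots,P_{2m-1}$ in $\mathbb R^d$, no three collinear, whose projections on each axis are distinct. Indices are taken modulo $2m$. Let $\ell_j=0$ be a hyperplane through $P_{j-1}$ and $P_j$ that contains no other $P_i$.

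Choose affine coordinates centered at $P_j$ as follows. For $j<m$, let $y,x$ be positive multiples of $\ell_j,\ell_{j+1}$, and put $\tau_j=1$. For $j\ge m$, let $y,x$ be positive multiples of $\ell_{j+1},\ell_j$, and put $\tau_j=-1$. Choose the multiples and the coordinate $z$ so that the private hyperplanes contain no other $P_i$.

Around each $P_j$ take a small open axis-parallel cube $C_j$ that misses all the hyperplanes above except those through $P_j$. Make the projections of the cubes on each axis disjoint. Let $\mathcal B$ consist of all these hyperplanes and the facet hyperplanes of the cubes. Then $|\mathcal B|=O(m)$.

For $\omega\in\mathbb R^{2m}$, give $\operatorname{sgn}\ell_j$ the weight $\omega_j$ and add the private terms of all the gadgets. On $C_j$ the result differs from the $j$th gadget by a constant. A step function of the first coordinate removes these constants. We obtain a sum $g_\omega$ on $\mathcal B$ that agrees with the $j$th gadget on each $C_j$. For that gadget, $\tau_j(w'-rw)$ equals
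$$\Delta_j(\omega)=\begin{cases}\omega_{j+1}-r\omega_j&\text{if }j<m,\\ r\omega_{j+1}-\omega_j&\text{if }j\ge m.\end{cases}$$
All the $\Delta_j$ vanish at the vector $\omega^*_j=r^{\min(j,2m-j)}$.

Let $\iota_k(u)=j$ if the $k$th coordinate of $u$ lies in the projection of $C_j$, and let $\iota_k(u)=-k$ if it lies in none. Put $\chi=\iota_2-\iota_1$, adding $\sqrt2\,(\iota_3-\iota_1)$ when $d=3$. This is a sum on $\mathcal B$ that vanishes exactly on $\bigcup C_j$. For large $M$, the sum $g^*=g_{\omega^*}+M\chi$ therefore vanishes exactly on the parts of the null cones inside their cubes.

Define $f=\tau_j\operatorname{sgn}\nu$ on these parts, and $f=\operatorname{sgn}g^*$ elsewhere. If a sum realized $f$, its weights $\omega_j$ on the $\operatorname{sgn}\ell_j$ would satisfy $\Delta_j(\omega)>0$ for all $j$, by (7). This gives $r^m\omega_0<\omega_m<r^m\omega_0$. So $f$ is not realizable.

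*Step 3: counting.* Take a $k$-cycle relative to $\mathcal B$. Since $fg^*\ge0$, all its points lie where $g^*=0$. Let $N_j$ of them lie in $C_j$. Testing against $g_\omega$ and using (6) gives $\sum_jN_j\Delta_j(\omega)=0$ for every $\omega$. Comparing coefficients,
$$N_{j-1}=rN_j\ \ (0<j<m),\qquad N_{m-1}=N_m,\qquad N_j=rN_{j-1}\ \ (m<j<2m).$$
The $N_j$ are not all zero, so $k\ge1+r+\dots+r^{m-1}$. This is $m$ for $d=2$ and $2^m-1$ for $d=3$.

*Step 4: lifting.* Put $\tilde f(u,\zeta)=\operatorname{sgn}(\zeta)f(u/\zeta)$ on $\mathbb R^{d+1}$. A local realization at the origin would extend by homogeneity and restrict, on $\zeta=1$, to a realization of $f$. So none exists.

Let $\tilde{\mathcal B}$ consist of $\zeta=0$ and the homogenized hyperplanes of $\mathcal B$. A sum $g$ on $\mathcal B$ lifts in the same way to a sum $\tilde g$ on $\tilde{\mathcal B}$, and $(\tilde f\tilde g)(u,\zeta)=(fg)(u/\zeta)$. Thus a $k$-cycle of $\tilde f$ relative to $\tilde{\mathcal B}$ projects to a $k$-cycle of $f$ relative to $\mathcal B$, and Step 3 applies. □

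## 6. Conclusion

In the plane, a second hidden layer is needed precisely when there is a XOR configuration or a projective critical cycle. The list conjectured in [6] misses only the cycles that pass through infinity, and these first occur with eight essential lines, three of them parallel. Around a point of $\mathbb R^3$, the chained bow-tie is the only obstruction. For $h$ essential hyperplanes, the worst-case order of a local obstruction is $2$ in $\mathbb R^2$, is $\Theta(h)$ in $\mathbb R^3$, and is at least $2^{\Omega(h)}$ in $\mathbb R^4$. Our realizations come from approximation, and we have not estimated the number of hidden units they use.
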